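\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}

\title{Necessary and Sufficient Conditions in the Bivariate FCLT for the Sample Quantile and Measures of Dispersion of Augmented GARCH($p$, $q$) Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine when the sample quantile and the $r$-th absolute centred sample moment, for real $r\ge1$, of a stationary augmented GARCH($p$, $q$) process satisfy a joint functional central limit theorem. For non-negative coefficients, this happens if and only if the $2r$-th moment is finite, the distribution function has a positive derivative at the quantile and, when $r=1$, there is no atom at zero. No norm condition on the coefficients and no density of the innovations is assumed. The link function $\Lambda$ need not be a power or a logarithm: it suffices that $\Lambda(2x)=O(\Lambda(x))$, and the result fails for every link without this property. Signed coefficients are covered under an integrability condition, which yields the exact parameter regions for Gaussian EGARCH and log-GARCH models.

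\bigskip\noindent
\emph{2020 AMS classification}: 60F05; 60F17; 60G10; 62G30; 62M10
\end{abstract}

\section{Introduction and Notation}

In the augmented GARCH($p$, $q$) model of Duan \cite{Duan}, a transform $\Lambda(\sigma_t^2)$ of the conditional variance follows a linear recursion with random coefficients. Functional central limit theorems (FCLT) for powers of such a process are known in several settings. For $p=q=1$, Aue, Berkes and Horv\'ath \cite{ABH} treat smooth links $\Lambda$. Again for $p=q=1$, H\"ormann \cite{Hormann} needs only a finite variance of the summands when $\Lambda$ is a power, and uniform contraction with a higher moment when $\Lambda=\log$. For general orders, see Berkes, H\"ormann and Horv\'ath \cite{BHH} for power links, and Lee \cite{Lee} for power and logarithmic links.

Br\"autigam and Kratz \cite{BK19} combined the near-epoch dependence bounds of \cite{Lee} with the Bahadur representation of Wendler \cite{Wendler}. They obtained a joint FCLT for the sample quantile and the $r$-th absolute centred sample moment. They assume that $r$ is an integer, that $\Lambda$ is a power or the logarithm, and that the marginal distribution function is twice differentiable at the quantile. The coefficients must be non-negative and satisfy a norm condition or a Gaussian-type moment condition. Their later paper \cite{BK21} treats functionals of mixing processes, and keeps the same hypotheses for augmented GARCH processes (Corollary 10 there).

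All these conditions are sufficient ones. Here we give a characterisation, which goes beyond the results above in three ways.
\begin{itemize}
\item The bivariate FCLT is proved under conditions on the marginal law alone, for every link satisfying a doubling condition and for all orders $p,q$. For power links, the moment coordinate of this statement is close to \cite{BHH,Hormann,Lee}. Our argument does not use the form of $\Lambda$.
\item These conditions are necessary, even for the ordinary CLT. In particular, $\sqrt n$-consistency of the sample dispersion already forces a finite $2r$-th moment.
\item The class of links cannot be enlarged: every link that is not doubling admits a counterexample.
\end{itemize}
The second point is not automatic for dependent data, since the terms of a sum may cancel. For additive functionals of ergodic Markov chains, Brown, Rosenthal and Zhou \cite{BRZ} recently characterised $\sqrt n$-tightness through the Poisson equation. Our statistic is not additive, and our criterion is a moment of the observations.

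Section \ref{sec:main} contains the results, Section \ref{sec:ex} the examples, and Section \ref{sec:proofs} the proofs.

\medskip\noindent{\bf\large Notation}

\smallskip\noindent
Let $(X_t)$ be stationary with marginal distribution function $F$. Let $F_n$, $\bar X_n$ and $X_{(1)}\le\dots\le X_{(n)}$ be the empirical distribution function, the mean and the order statistics of $X_1,\dots,X_n$. We fix a level $\tau\in(0,1)$ and a real $r\ge1$, and put
\[
q_X=\inf\{x:F(x)\ge\tau\},\qquad q_n=X_{(\lceil n\tau\rceil)},\qquad
\hat m_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r .
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\nu$ for the $L_\nu$-norm. $D_2[0,1]$ is the Skorohod space of $\R^2$-valued functions, and $\mathbf W_\Gamma$ is a centred Brownian motion with covariance $\min(s,t)\Gamma$. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line.

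\section{The Bivariate FCLT}\label{sec:main}

Let $(\epsilon_t)_{t\in\Z}$ be iid with mean $0$ and variance $1$, and let $\F_t=\sigma(\epsilon_s,s\le t)$. A \emph{link} is a continuous, strictly increasing function $\Lambda:(0,\infty)\to\R$ that tends to $\infty$ at $\infty$. Put $H(y)=\sqrt{\Lambda^{-1}(y)}$ for $y>\Lambda(0+)$, and $H(y)=0$ otherwise. The augmented GARCH($p$, $q$) equations are
\begin{equation}\label{eq:model}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t=H(Y_t),\qquad
Y_t=\sum_{i=1}^p g_i(\epsilon_{t-i})+\sum_{j=1}^q c_j(\epsilon_{t-j})Y_{t-j},
\end{equation}
with measurable $g_i,c_j$. Thus $Y_t=\Lambda(\sigma_t^2)$ whenever $\sigma_t>0$.

Set undefined coefficients to zero, and let $d$ be the largest index for which $g_d(\epsilon_0)$ or $c_d(\epsilon_0)$ is not a.s.\ zero. Let $b_t=(g_1(\epsilon_t),\dots,g_d(\epsilon_t))^T$. Let $A_t$ be the $d\times d$ matrix with first column $(c_1(\epsilon_t),\dots,c_d(\epsilon_t))^T$, ones on the superdiagonal and zeros elsewhere. (If all $g_i(\epsilon_0)$ vanish a.s., take $d=1$ and $A_t=b_t=0$.) By an \emph{augmented GARCH process} we mean the usual causal stationary solution of \eqref{eq:model}. That is, the series
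\begin{equation}\label{eq:series}
Z_t=b_t+\sum_{k\ge1}A_t\cdots A_{t-k+1}b_{t-k}
\end{equation}
converges a.s., so that $Z_t=A_tZ_{t-1}+b_t$, and $Y_{t+1}$ is the first coordinate of $Z_t$. We exclude the trivial case $\sigma_0=0$ a.s. We write $\Pi_k=A_k\cdots A_1$.

The first group of conditions describes the class of models:
\begin{align*}
&(\Delta_2)&&\limsup_{x\to\infty}\Lambda(2x)/\Lambda(x)<\infty,\\
&(A)&&g_i\ge0\text{ and }c_j\ge0\text{ for all }i,j,\\
&(S_s)&&\E|b_0|^s+\E\|A_0\|^s<\infty\text{ and }\E\|\Pi_k\|^s\to0,\\
&(S)&&(S_s)\text{ holds for some }s\in(0,1],\\
&(B)&&(S)\text{ holds, and }\E H(\eta|Z_0|)^{2r}<\infty\text{ for some }\eta>0.
\end{align*}
Condition $(\Delta_2)$ holds for powers, for the logarithm, for Box--Cox transforms with non-negative exponent, and for every concave or regularly varying link. Condition $(B)$ is an alternative to $(A)$ that allows coefficients of either sign. For $\Lambda=\log$, its second part asks that $|Z_0|$ have some exponential moment, however small.

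The second group concerns the marginal law:
\begin{align*}
&(M)&&\E|X_0|^{2r}<\infty,\\
&(C_1)&&F\text{ is differentiable at the point }q_X,\text{ with }f:=F'(q_X)\in(0,\infty),\\
&(C_0)&&\PP(X_0=0)=0\text{ if }r=1\text{ (no condition if }r>1).
\end{align*}
For $m\in\R$, put $T_n(m)=(q_n-q_X,\ \hat m_n-m)^T$ and $T_0(m)=0$.

\begin{theorem}[bivariate FCLT and its converse]\label{thm:main}
Let $X$ be an augmented GARCH($p$, $q$) process satisfying $(\Delta_2)$ and either $(A)$ or $(B)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Conditions $(M)$, $(C_1)$ and $(C_0)$ hold.
\item[(b)] For some $m\in\R$ and some covariance matrix $\Gamma$ with $\Gamma_{11}>0$,
\[
\sqrt n\,t\,T_{\lfloor nt\rfloor}(m)\ \overset{D_2[0,1]}{\longrightarrow}\ \mathbf W_\Gamma(t).
\]
\item[(c)] For some $m\in\R$ and some covariance matrix $\Gamma$ with $\Gamma_{11}>0$, $\ \sqrt n\,T_n(m)\overset d\to\mathcal N(0,\Gamma)$.
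\end{itemize}
In that case $m=\E|X_0|^r$ and, with $a_r=r\,\E[|X_0|^{r-1}\sgn X_0]$,
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_{k\in\Z}\Cov\big(w(X_0),w(X_k)\big),\qquad
w(x)=\begin{pmatrix}(\tau-\1_{\{x\le q_X\}})/f\\ |x|^r-a_rx\end{pmatrix},
\end{equation}
where the terms of the series decay geometrically.

Moreover, whether or not $(C_1)$ and $(C_0)$ hold, the sequence $\sqrt n(\hat m_n-m)$ is tight for some $m\in\R$ if and only if $(M)$ holds.
\end{theorem}

\begin{remark}
The hypotheses of the main theorem of \cite{BK19} imply $(\Delta_2)$, $(A)$ and (a), and \eqref{eq:Gamma} is the matrix found there. Under $(A)$ we make no contraction or moment assumption on the coefficients. The requirement $\Gamma_{11}>0$ only excludes quantiles that are estimated faster than at rate $\sqrt n$, as can happen at an atom.
\end{remark}

The condition on the link is optimal.

\begin{theorem}[necessity of doubling]\label{thm:sharp}
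Let $r\ge1$, and let $\Lambda$ be any link that violates $(\Delta_2)$. There is an augmented GARCH($1$, $1$) process with link $\Lambda$, standard normal innovations and $c_1\equiv1/2$ with the following properties. It satisfies $(A)$ and $(M)$, and $F$ is infinitely differentiable with $F'>0$, but $\sqrt n(\hat m_n-m)$ is not tight for any $m\in\R$.
\end{theorem}

For power links, Theorem \ref{thm:main} can be read directly on the coefficients.

\begin{corollary}\label{cor:poly}
Let $\Lambda(x)=x^\delta$ with $\delta>0$, and assume $(A)$, $(C_1)$ and $(C_0)$. The FCLT (b) holds if and only if $\E|\epsilon_0|^{2r}<\infty$ and $(S_{r/\delta})$ holds. If $\nu=r/\delta$ is an integer, the requirement $\E\|\Pi_k\|^\nu\to0$ means that $\E[A_0^{\otimes\nu}]$ has spectral radius less than $1$.
\end{corollary}

The spectral radius condition is familiar as a criterion for the existence of moments; see Ling and McAleer \cite{LM}.

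\paragraph{Idea of the proof -}
As in Wu \cite{Wu}, we run two copies of the recursion with different pasts and the same future innovations. The probability that a given threshold separates them decays geometrically, uniformly in the threshold and without any regularity of the laws (Lemma \ref{lem:coupling}). The proof uses a drift function on hyperplanes, in the spirit of Eskin and Margulis \cite{EM}. Related estimates for invertible maps lead to H\"older regularity of stationary measures; see Aoun and Guivarc'h \cite{AG}. The doubling condition then gives geometric decay of $\E[|X_k|^r\mid\F_0]-\E|X_0|^r$ in $L_2$ with no moment to spare (Proposition \ref{prop:L2}). The FCLT follows from Gordin's decomposition \cite{Gordin} and a uniform version of Ghosh's argument \cite{Ghosh}.

The converse for the dispersion (Proposition \ref{prop:converse}) has two stages. Inserting one large observation barely changes the law of the sample, and this shows that $|X_0|^r\in L_\nu$ for all $\nu<2$. Here we use Chatterjee's principle \cite{Ch19} of bounding fluctuations from below by a coupling. An approximate integration by parts, obtained by resampling one innovation as in Stein's method \cite{Ch08}, then reaches $\nu=2$. The converse for the quantile follows Smirnov's argument for iid samples \cite{Smirnov}.

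\section{Examples}\label{sec:ex}

In this section the innovations are standard normal, with distribution function $\Phi$ and density $\phi$, and $\sigma_0>0$. Then $(C_0)$ holds and $F(x)=\E\Phi(x/\sigma_0)$. Since $\sigma^{-1}\phi(x/\sigma)\le C/|x|$, condition $(C_1)$ holds for every $\tau\ne1/2$. For $\tau=1/2$, monotone convergence shows that it holds if and only if $\E\sigma_0^{-1}<\infty$.

For comparison, \cite{BK19,BK21} require $(A)$ in all cases. For power links they require $\sum_j\|c_j(\epsilon_0)\|_{\max(1,r/\delta)}<1$. For the logarithm they require $\sum_j|c_j(\epsilon_0)|<1$ and
\begin{equation}\label{eq:Lr}
\E\exp\Big(4r\sum_i g_i(\epsilon_0)^2\Big)<\infty .
\end{equation}

\paragraph{ARCH(2) and the sample variance.}
Let $\sigma_t^2=\omega+\alpha(X_{t-1}^2+X_{t-2}^2)$ with $\omega,\alpha>0$, and let $r=2$. The norm condition reads $\alpha<1/\sqrt{12}\approx0.289$. On symmetric matrices, $\E[A_0^{\otimes2}]$ acts by
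\[
(m_{11},m_{12},m_{22})\mapsto(3\alpha^2m_{11}+2\alpha m_{12}+m_{22},\ 3\alpha^2m_{11}+\alpha m_{12},\ 3\alpha^2m_{11}).
\]
Its Perron root is less than $1$ exactly when $6\alpha^2+\alpha<1$. So the FCLT holds if and only if $\alpha<1/3$.

\paragraph{EGARCH($p$, $q$).}
Here $\Lambda=\log$, $c_j=\beta_j$ and $g_i(x)=\omega/p+\alpha_i(|x|-\E|\epsilon_0|)+\gamma_ix$. Assume only that
\begin{equation}\label{eq:roots}
1-\textstyle\sum_j\beta_jz^j\ne0\quad\text{for }|z|\le1 .
\end{equation}
Then $A_0$ is deterministic with spectral radius less than $1$, and $|Z_0|\le C\sum_k\theta^k(1+|\epsilon_{-k}|)$ has all exponential moments. The FCLT therefore holds for all $r$ and $\tau$, whatever the signs and sizes of the parameters. Condition \eqref{eq:Lr} alone would require $8r(|\alpha_i|+|\gamma_i|)^2<1$ for every $i$.

\paragraph{Log-GARCH($p$, $q$), or MGARCH.}
Here $\Lambda=\log$, $c_j=\beta_j$ and $g_i(x)=\omega/p+\alpha_i\log x^2$. Condition \eqref{eq:Lr} fails as soon as some $\alpha_i\ne0$. Under \eqref{eq:roots}, $|Z_0|\le C\sum_k\theta^k(1+|\log\epsilon_{-k}^2|)$ has a small exponential moment, so $(B)$ holds. Also
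\[
\sigma_0=C\prod_{k\ge1}|\epsilon_{-k}|^{\pi_k},\qquad\text{where}\quad
\sum_{k\ge1}\pi_kz^k=\frac{\sum_i\alpha_iz^i}{1-\sum_j\beta_jz^j}.
\]
For $\tau\ne1/2$, the FCLT thus holds if and only if $\pi_k>-1/(2r)$ for all $k$. For the median, it holds if and only if $-1/(2r)<\pi_k<1$ for all $k$.

\section{Proofs}\label{sec:proofs}

We first establish the auxiliary results. All stationary sequences below are functions of an iid sequence, so they are mixing in the sense of ergodic theory.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] $(\Delta_2)$ holds if and only if there are $\lambda>1$ and $y_0>0$ such that
\begin{equation}\label{eq:incr}
H(\lambda y)\ge2H(y)>0\qquad(y\ge y_0).
\end{equation}
In that case, with $\alpha=\log2/\log\lambda$,
\begin{equation}\label{eq:scale}
H(ty)\le2t^\alpha H(y)\qquad(0<t\le1,\ ty\ge y_0).
\end{equation}
\item[(ii)] For $s>0$, $(S_s)$ implies $\E\|\Pi_k\|^s\le C\theta^k$ and $\E|Z_0|^s<\infty$. Under $(A)$, $\E Y_0^s<\infty$ implies $(S_s)$.
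\item[(iii)] Under $(\Delta_2)$ and $(A)$, $\E|X_0|^r<\infty$ implies $(S)$, and $(M)$ implies $(B)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $y=\Lambda(x)$, \eqref{eq:incr} says that $\Lambda(4x)\le\lambda\Lambda(x)$ for large $x$. The existence of such a $\lambda$ is equivalent to $(\Delta_2)$. If $\lambda^{-j-1}<t\le\lambda^{-j}$, then $H(y)\ge2^jH(ty)$ and $2^{-j}\le2t^\alpha$.

(ii) The first claim follows from the submultiplicativity of $\E\|\Pi_k\|^s$ and from \eqref{eq:series}. For the second, we may assume that some $g_i(\epsilon_0)$, and hence $Y_0$, is not a.s.\ zero. With $Z^{(d+1)}=0$, the coordinates satisfy $Z_t^{(j)}=g_j(\epsilon_t)+c_j(\epsilon_t)Y_t+Z_{t-1}^{(j+1)}$. Under $(A)$ this gives
\begin{equation}\label{eq:coord}
0\le Z^{(d)}_{j-d}\le Z_0^{(j)}\le Y_j\qquad(1\le j\le d).
\end{equation}
By the choice of $d$ and the independence of $\epsilon_t$ and $Y_t$, $Z^{(d)}_t$ is not a.s.\ zero. So $0<\E(Z_0^{(j)})^s<\infty$ for every $j$, and also $\E|b_0|^s<\infty$. The vector $\Pi_kZ_0$ has the law of the $k$-th remainder of \eqref{eq:series}. Hence $\E|\Pi_kZ_0|^s$ is finite, and it tends to $0$ by dominated convergence. For the unit vectors $e_j$, non-negativity and independence give
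\[
\E|\Pi_kZ_0|^s\ge\E(Z_0^{(j)})^s\;\E|\Pi_ke_j|^s .
\]
This proves $(S_s)$.

(iii) By \eqref{eq:scale}, $H(y)\ge cy^\alpha$ for $y\ge y_0$. So $\E\sigma_0^r<\infty$ gives $\E Y_0^{\alpha r}<\infty$, and (ii) applies. By \eqref{eq:coord}, $H(|Z_0|/d)\le\max_{j\le d}\sigma_j$, which gives $(B)$ under $(M)$.
\end{proof}

Call a copy $(\tilde\epsilon_t)$ of $(\epsilon_t)$ \emph{coupled} if $\tilde\epsilon_t=\epsilon_t$ for $t\ge1$ and $\mathcal G=\sigma(\epsilon_t,\tilde\epsilon_t:t\le0)$ is independent of $(\epsilon_t)_{t\ge1}$. The two pasts may or may not be independent. A tilde marks quantities computed from $(\tilde\epsilon_t)$.

\begin{lemma}\label{lem:coupling}
Assume $(S_s)$ with $s\le1$. There are $C$ and $\rho\in(0,1)$ such that, for every coupled copy, every open or closed half-line $I$ and every $k\ge1$,
\[
\PP\big(\1_I(Y_k)\ne\1_I(\tilde Y_k)\mid\mathcal G\big)\le C\rho^k\big(1+|Z_0|^s+|\tilde Z_0|^s\big).
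\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the affine hull of the support of $Z_0$, and let $\varphi_t(z)=A_tz+b_t$. We have $\varphi_1(Z_0)\in\mathcal L$ a.s., and $\varphi_1$ is independent of $Z_0$. By Fubini's theorem, $\varphi_t(\mathcal L)\subset\mathcal L$ a.s. If $\mathcal L$ is a point, there is nothing to prove. Otherwise we move the origin into $\mathcal L$ and regard $\mathcal L$ as a Euclidean space; this only affects $C$. On $\mathcal L$, the map $\varphi_{1:l}=\varphi_l\circ\dots\circ\varphi_1$ has the form $z\mapsto\Pi_lz+B_l$. Since $B_l=Z_l-\Pi_lZ_0$, we have $C_1:=\sup_l\E|B_l|^s<\infty$.

Fix $R>0$ with $2^sC_1R^{-s}\le1/4$. For an affine function $\ell(z)=u^Tz-y$ on $\mathcal L$, with $u\in\mathcal L$, define
\[
V(\ell)=\min\{1,(R|u|/|y|)^s\}\ \text{ if }u\ne0,\qquad V(\ell)=0\ \text{ if }u=0 .
\]
We claim that there are $l\ge1$ and $\eta\in(0,1)$ such that
\begin{equation}\label{eq:drift}
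\E V(\ell\circ\varphi_{1:l})\le(1-\eta)V(\ell)\qquad\text{for all }\ell .
\end{equation}
This is trivial if $u=0$, and by scaling we may assume $|u|=1$. On the event $u^TB_l\neq y$, we then have $V(\ell\circ\varphi_{1:l})\le(R\|\Pi_l\|/|y-u^TB_l|)^s$.

Suppose that $|y|>R$. Separating the event $|B_l|>|y|/2$, we get
\[
\E V(\ell\circ\varphi_{1:l})\le\big(2^sC_1R^{-s}+2^s\E\|\Pi_l\|^s\big)(R/|y|)^s\le V(\ell)/2
\]
for all large $l$.

Suppose that $|y|\le R$. The function $(u,y)\mapsto\E\min(1,|u^TZ_0-y|)$ is continuous, and it is positive because no hyperplane of $\mathcal L$ carries $Z_0$. On the compact set $\{|u|=1,\ |y|\le R\}$ it is therefore at least $5\eta$, for some $\eta\in(0,1/5]$. Hence $\PP(|u^TZ_l-y|>2\eta)\ge3\eta$. For large $l$ we have $\PP(|\Pi_lZ_0|>\eta)\le\eta$, so $\PP(|u^TB_l-y|>\eta)\ge2\eta$. It follows that
\[
\E V(\ell\circ\varphi_{1:l})\le1-2\eta+(R/\eta)^s\E\|\Pi_l\|^s\le1-\eta
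\]
for large $l$, uniformly in $(u,y)$. Since $V(\ell)=1$ in this case, \eqref{eq:drift} is proved.

Let $y$ be the endpoint of $I$, and write $k-1=jl+i$ with $0\le i<l$. Then $Y_k-y=\ell^*(Z_i)$ and $\tilde Y_k-y=\ell^*(\tilde Z_i)$, where $\ell^*=\ell\circ\varphi_{k-1}\circ\dots\circ\varphi_{i+1}$ for a deterministic affine function $\ell$. The function $\ell^*$ is independent of $\mathcal G\vee\F_i$. Iterating \eqref{eq:drift} gives $\E V(\ell^*)\le(1-\eta)^j$.

If the two indicators differ, then $\ell^*$ is not constant and vanishes somewhere on the segment $[Z_i,\tilde Z_i]$. By the definition of $V$, this implies
\[
1\le\big(1+R^{-s}|Z_i|^s+R^{-s}|\tilde Z_i|^s\big)V(\ell^*).
\]
Take conditional expectations, and use $\E[|Z_i|^s\mid\mathcal G]\le C_1+C|Z_0|^s$ and the same bound for $\tilde Z_i$.
\end{proof}

We increase $\rho$, if necessary, so that also $\E\|\Pi_k\|^s\le C\rho^k$. Let $\mathcal U$ be the class of functions $u:\R\to[0,\infty)$ that are monotone on each of $(-\infty,0]$ and $[0,\infty)$.

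\begin{lemma}\label{lem:U}
Assume $(S)$, and let $u,v\in\mathcal U$.
\begin{itemize}
\item[(i)] If $u\le K$, $\nu\ge1$ and $k\ge1$, then for every coupled copy
\[
\|u(X_k)-u(\tilde X_k)\|_\nu\le CK\rho^{k/\nu},\qquad
\|\E[u(X_k)\mid\F_0]-\E u(X_0)\|_\nu\le CK\rho^{k/\nu}.
\]
The same bounds hold for monotone functions of $Y_k$ with values in $[0,K]$.
\item[(ii)] If $u(X_0)\in L_{7/4}$, then $\|u(X_k)-u(\tilde X_k)\|_{3/2}\le C\theta^k$ for $k\ge0$.
\item[(iii)] Let $u$ be bounded, and let $\|u(X_0)\|_{7/4}$ and $\|v(X_0)\|_{7/4}$ be at most $N$. Then
\[
\Cov(u(X_0),v(X_k))\ge-C\theta^{|k|}\qquad(k\neq0),
\]
where $C$ and $\theta$ depend on $u,v$ only through $N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\psi$ be monotone with values in $[0,K]$. Then $\psi=\int_0^K\1_{\{\psi>t\}}\,dt$, and each set $\{\psi>t\}$ is a half-line, or empty, or $\R$. Lemma \ref{lem:coupling} gives $\E|\psi(Y_k)-\psi(\tilde Y_k)|\le CK\rho^k$, and the $L_\nu$ bound follows. Given $\epsilon_k=e$, apply this to $\psi(y)=u(H(y)e)$. For the conditional expectations, take independent pasts and use Jensen's inequality.

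(ii) Truncation at $K$ bounds the norm by $CK\rho^{2k/3}+CK^{-1/6}$. Take $K=\rho^{-k/3}$.

(iii) Since $u,v\ge0$, part (i) gives
\begin{align*}
\E[u(X_0)v(X_k)]&\ge\E[(u\wedge K)(X_0)\,(v\wedge K)(X_k)]\\
&\ge\E(u\wedge K)(X_0)\;\E(v\wedge K)(X_0)-CK^2\rho^{|k|}\\
&\ge\E u(X_0)\,\E v(X_0)-2N^{11/4}K^{-3/4}-CK^2\rho^{|k|}.
\end{align*}
Take $K=\rho^{-|k|/4}$.
\end{proof}

Truncation alone loses part of a moment. The doubling condition removes this loss.

\begin{proposition}\label{prop:L2}
Under $(\Delta_2)$, $(B)$ and $(M)$, $\ \big\|\E[|X_k|^r\mid\F_0]-\E|X_0|^r\big\|_2\le C\theta^k$.
\end{proposition}

\begin{proof}
Let $h=H^r$, so that $h(Y_0)\in L_2$. For $k\ge1$ we have $\E[|X_k|^r\mid\F_0]=\E|\epsilon_0|^r\,\E[h(Y_k)\mid\F_0]$. It therefore suffices to treat $h(Y_k)$, for large $k$. Put $K=\rho^{-k/4}$ and $N=\rho^{-k/(2s)}$.

By Lemma \ref{lem:U}(i), the part $h\wedge K$ contributes at most $C\rho^{k/4}$. Also $\E(h(Y_k)-K)^+\le C/K$. It remains to bound the $L_2$-norm of
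\[
Q=\E\big[h(Y_k)\1_{\{h(Y_k)>K\}}\mid\F_0\big].
\]
For any event $E$, the conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\E[h(Y_k)\1_E\mid\F_0]^2\le\E[h(Y_k)^2\mid\F_0]\;\PP(E\mid\F_0).
\end{equation}

On $\{|Z_0|\le N\}$, Lemma \ref{lem:coupling} with independent pasts yields
\[
\PP(h(Y_k)>K\mid\F_0)\le\PP(h(Y_0)>K)+C\rho^k(1+N^s)\le C\rho^{k/2}.
\]
By \eqref{eq:CS}, $\|Q\1_{\{|Z_0|\le N\}}\|_2\le C\rho^{k/4}$.

For the complement, write $Z_{k-1}=\Pi_{k-1}Z_0+B_{k-1}$, where again $\sup_k\E|B_k|^s<\infty$. The event
\[
E=\{|B_{k-1}|>N^{1/2}\}\cup\{\|\Pi_{k-1}\|>N^{-1/2}\}
\]
is independent of $\F_0$, and $\PP(E)\le CN^{-s/2}+C\rho^kN^{s/2}\le C\rho^{k/4}$. By \eqref{eq:CS}, it contributes at most $C\rho^{k/8}$. On $E^c\cap\{|Z_0|>N\}$ we have $Y_k\le2N^{-1/2}|Z_0|$, and the right-hand side exceeds $y_0$ for large $k$. With $\eta$ as in $(B)$, \eqref{eq:scale} gives on this event
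\[
h(Y_k)\le CN^{-\alpha r/2}\,h(\eta|Z_0|).
\]
By $(B)$, the right-hand side has $L_2$-norm at most $CN^{-\alpha r/2}$. All these bounds are geometric in $k$.
\end{proof}

The next lemma is classical.

\begin{lemma}[Gordin \cite{Gordin}]\label{lem:gordin}
Let $\xi_t=\xi(\epsilon_t,\epsilon_{t-1},\dots)$ be centred random vectors, and put $\Theta_\nu=\sum_{k\ge0}\|\E[\xi_k\mid\F_0]\|_\nu$. Suppose that $\Theta_\nu<\infty$ for some $\nu\ge2$. Then
\begin{equation}\label{eq:gordin}
\xi_t=D_t+R_{t-1}-R_t,\qquad R_t=\sum_{k\ge1}\E[\xi_{t+k}\mid\F_t]\in L_\nu,
\end{equation}
where $(D_t)$ is a stationary $(\F_t)$-martingale difference sequence in $L_\nu$. We have $\Cov(D_0)=\sum_{k\in\Z}\Cov(\xi_0,\xi_k)$, and $n^{-1/2}\sum_{i\le nt}\xi_i$ converges weakly to a Brownian motion with this covariance. Also $\|\max_{k\le n}|\xi_1+\dots+\xi_k|\,\|_2\le C\sqrt n\,\Theta_2$.
\end{lemma}

Indeed, \eqref{eq:gordin} is checked directly, and $\max_{k\le n}|R_k|$ is $o_P(\sqrt n)$ and has $L_2$-norm at most $\sqrt{n}\,\Theta_2$. The rest follows from Doob's inequality and the martingale FCLT \cite[Theorem 23.1]{Bill}, applied to linear combinations.

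\begin{lemma}\label{lem:emp}
Assume $(S)$, and put $G_k(x)=k(F_k(x)-F(x))$. Then
\begin{equation}\label{eq:max}
\sup_x\big\|\max_{k\le n}|G_k(x)|\big\|_2\le C\sqrt n .
\end{equation}
If $F$ is continuous at $q_X$, then $n^{-1/2}G_n(q_X)\overset d\to\mathcal N(0,\varsigma^2)$ with $\varsigma>0$, and for every sequence $x_n\to q_X$,
\begin{equation}\label{eq:local}
\max_{k\le n}|G_k(x_n)-G_k(q_X)|=o_P(\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
Lemmas \ref{lem:U}(i) and \ref{lem:gordin} give \eqref{eq:max} and the normal limit. For the centred difference of the indicators at $x_n$ and $q_X$,
\[
\Theta_2\le\sum_{k\ge0}\min\{C\rho^{k/2},|F(x_n)-F(q_X)|^{1/2}\}\to0,
\]
which gives \eqref{eq:local}.

Positivity of $\varsigma$ follows from a standard coboundary argument. If $\varsigma=0$, then $\1_{\{X_t\le q_X\}}-\tau=R_{t-1}-R_t$, so $\E e^{2\pi i(R_t-R_0)}=e^{2\pi i\tau t}$. By mixing, the left-hand side converges as $t\to\infty$. The right-hand side does not, since $0<\tau<1$.
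\end{proof}

We now come to the converse for the measure of dispersion. Write $\Sigma_n=n\hat m_n$. If $\E X_0^2$ and $\E|X_0|^r$ are finite, then the $X_k$ are centred and uncorrelated, and so
\begin{equation}\label{eq:crude}
\Big|\Sigma_n-\sum_{k\le n}|X_k|^r\Big|\le r|\bar X_n|\sum_{k\le n}(|X_k|+|\bar X_n|)^{r-1}=O_P(\sqrt n).
\end{equation}

\begin{proposition}\label{prop:converse}
Assume either $(S)$, or $(\Delta_2)$ and $(A)$. If $\sqrt n(\hat m_n-m)$ is tight for some $m\in\R$, then $(M)$ holds.
\end{proposition}

\begin{proof}
\textit{Part 1: the $r$-th moment is finite.}
Choose $K$ with $\PP(|X_0|\le K)>1/2$. By the ergodic theorem, a.s.\ $\hat m_n\ge\frac12((|\bar X_n|-K)^+)^r$ for large $n$. Hence $\bar X_n=O_P(1)$, and then $n^{-1}\sum_{k\le n}|X_k|^r=O_P(1)$. The ergodic theorem now gives $\E|X_0|^r<\infty$. So $\bar X_n\to\E X_0=0$ a.s., and $(S)$ holds in both cases, by Lemma \ref{lem:basic}. Since $\epsilon_0$ takes both signs, we can fix $\gamma\in(0,1)$ with
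\begin{equation}\label{eq:signs}
\PP(X_0>\gamma)>0,\qquad\PP(X_0<-\gamma)>0 .
\end{equation}

\textit{Part 2: $|X_0|^r\in L_\nu$ for every $\nu<2$.}
Let $x_n=\sqrt n\log n$, $E_i=\{|X_i|^r>x_n\}$ and $\pi_n=\PP(E_0)$. It suffices to show that $n\pi_n<\log^2n$ for all large $n$. Suppose not, and work along a subsequence on which $n\pi_n\ge\log^2n$.

Let $l$ be the least integer with $\rho^l\le n^{-8}$, so that $l$ is of order $\log n$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $\epsilon$. Obtain $\tilde\epsilon$ from $\epsilon$ by replacing the $\epsilon_t$ with $I-l<t\le I$ by fresh independent copies. Under $\PP$, the sequence $\tilde\epsilon$ is iid and independent of $I$. Put
\[
\QQ=\PP(\,\cdot\mid E_I),\qquad J=\{1\le k\le n:|k-I|<l\}.
\]
We need three facts.

First, on $\sigma(\epsilon)$ the density of $\QQ$ with respect to $\PP$ is $(n\pi_n)^{-1}\sum_{i\le n}\1_{E_i}$. By Lemma \ref{lem:U}(i),
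\[
\Var\Big(\sum_{i\le n}\1_{E_i}\Big)\le2nl\pi_n+Cn\rho^l=o(n^2\pi_n^2).
\]
So the total variation distance between $\QQ$ and $\PP$ on $\sigma(\epsilon)$ tends to $0$.

Second, on $\sigma(I,\tilde\epsilon)$ the density equals $\PP(E_i\mid\F_{i-l})/\pi_n$ on $\{I=i\}$. By Lemma \ref{lem:U}(i), the total variation distance on this $\sigma$-field is at most $C\rho^l/\pi_n$, which tends to $0$.

Third, $X_k=\tilde X_k$ for $k\le I-l$, and given $I$ the two sequences are coupled after time $I$. Apply Lemma \ref{lem:U}(i) to the functions $x^\pm\wedge n^4$, and use Markov's inequality. This gives
\[
\PP\Big(\sum_{k\le n,\,k\notin J}|X_k-\tilde X_k|>\frac1n\Big)\le2n\,\PP(|X_0|>n^4)+Cn^5\rho^l\le Cn^{-3}.
\]
Since $\pi_n\ge1/n$, the $\QQ$-probability of this event also tends to $0$.

Let $\mu$ and $\tilde\mu$ be the two sample means, and put $\vartheta_k=r|\tilde X_k-\tilde\mu|^{r-1}\sgn(\tilde X_k-\tilde\mu)$. We combine the three facts with the ergodic theorem and Markov's inequality. For suitable constants $C$ and $L$, the following bounds hold with $\QQ$-probability tending to $1$, all indices being in $\{1,\dots,n\}$:
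\begin{gather*}
|\mu|,|\tilde\mu|\le\gamma,\qquad\sum_{k\in J}(1+|\tilde X_k|)^r\le l^2,\qquad\sum_{k\notin J}|X_k-\tilde X_k|\le\frac1n,\\
\sum_k|\vartheta_k|\le Cn,\qquad\Big|\sum_{k\notin J}\vartheta_k\Big|\le Ln .
\end{gather*}
If $r=1$ we can take $L<1$, because by \eqref{eq:signs} each of the values $\pm1$ is taken by a positive proportion of the $\vartheta_k$.

On this event, $n|\mu-\tilde\mu|\le\sum_{k\in J}|X_k|+l^2+1$. For $k\notin J$, convexity gives
\[
|X_k-\mu|^r-|\tilde X_k-\tilde\mu|^r\ge\vartheta_k(X_k-\tilde X_k)-\vartheta_k(\mu-\tilde\mu).
\]
Summing, and adding the terms with $k\in J$, we obtain
\[
\Sigma_n-\tilde\Sigma_n\ge\sum_{k\in J}\Big(\big((|X_k|-1)^+\big)^r-L|X_k|\Big)-Cl^2\ge c\sum_{k\in J}|X_k|^r-Cl^2\ge cx_n-Cl^2 .
\]
The second inequality uses that $r>1$ or $L<1$. The third holds because $I\in J$ and $\QQ(E_I)=1$. But by tightness and the first two facts, both $\Sigma_n-nm$ and $\tilde\Sigma_n-nm$ are $O(\sqrt n)$ in $\QQ$-probability. This is a contradiction.

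\textit{Part 3: reduction to two sums.}
Put $U_n=n^{-1/2}\sum_{k\le n}(|X_k|^r-m)$ and $V_n=\sqrt n\,\bar X_n$. We find $L\in[0,1)$ and smooth functions $\chi_n$, with $|\chi_n'|\le L$ and $|\chi_n''|\le1$, such that
\[
W_n=U_n+\chi_n(V_n)\quad\text{is tight.}
\]
If $r>1$, then $\E X_0^2<\infty$ by Part 2. By \eqref{eq:crude} we can take $\chi_n=0$ and $L=0$.

If $r=1$, then $\Sigma_n-\sum_{k\le n}|X_k|=n\int_0^{\bar X_n}(2F_n(y)-1)\,dy$. When $|\bar X_n|\le\gamma$, replacing $F_n$ by $F$ changes this by at most $2\int_{-\gamma}^\gamma|G_n(y)|\,dy$, which is $O_P(\sqrt n)$ by \eqref{eq:max}. So $U_n+\chi_n^0(V_n)$ is tight, where
\[
\chi_n^0(v)=\sqrt n\int_0^{v/\sqrt n}(2F(y)-1)\1_{\{|y|\le\gamma\}}\,dy .
\]
This function is Lipschitz with constant $L=\sup_{|y|\le\gamma}|2F(y)-1|$, and $L<1$ by \eqref{eq:signs}. Let $\chi_n$ be its convolution with the standard normal density. Then $|\chi_n-\chi_n^0|\le1$, and the bounds on the derivatives hold.

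\textit{Part 4: integration by parts.}
Fix $K>0$, and let $\psi(x)=|x|^r\wedge K$. By Lemma \ref{lem:U}(i), the decomposition \eqref{eq:gordin} applies to $\xi_t=\psi(X_t)-\E\psi(X_0)$, with $D_0,R_0\in L_3$. Put $\varsigma_K^2=\E D_0^2$. For $v$ with $v(X_0)\in L_{3/2}$, telescoping gives
\[
\sum_{|k|\le N}\Cov(\psi(X_0),v(X_k))=\sum_{k=0}^N\E[D_0v(X_k)]+\E[R_0v(X_{N+1})]-\E[R_0v(X_{-N})].
\]
The last two terms tend to $0$ by mixing.

Let $X^{(i)}$ be the process obtained by replacing only $\epsilon_i$ by an independent copy $\epsilon_i'$. It depends only on $\F_{i-1}$ and on variables independent of $\F_i$. Hence
\begin{equation}\label{eq:orth}
\E[D_i\mid X^{(i)}]=0 .
\end{equation}
Now let $v$ be one of the four functions $\psi$, $|x|^r-\psi$, $x^+$, $x^-$. They belong to $\mathcal U$, and by Part 2 the norms $\|v(X_0)\|_{7/4}$ are bounded uniformly in $K$. By \eqref{eq:orth} and Lemma \ref{lem:U}(ii), the series
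\[
\langle v\rangle=\sum_{k\ge0}\E[D_0v(X_k)]=\sum_{k\ge0}\E\big[D_0\big(v(X_k)-v(X_k^{(0)})\big)\big]
\]
converges. The telescoping identity and Lemma \ref{lem:U}(iii) show that
\begin{equation}\label{eq:lower}
\langle\psi\rangle=\varsigma_K^2,\qquad\langle v\rangle\ge\E[\psi(X_0)v(X_0)]-C_*\ge-C_*,
\end{equation}
where $C_*$ does not depend on $K$.

Extend $\langle\cdot\rangle$ by linearity, and put $\kappa_1=\langle|x|^r\rangle$ and $\kappa_2=\langle x^+\rangle-\langle x^-\rangle$. By \eqref{eq:lower}, $\kappa_1\ge\varsigma_K^2-C_*$. If $r=1$, then $\kappa_1=\langle x^+\rangle+\langle x^-\rangle$, so $|\kappa_2|\le\kappa_1+2C_*$. In all cases,
\begin{equation}\label{eq:kappa}
\kappa_1+\chi_n'(V_n)\kappa_2\ge(1-L)\varsigma_K^2-3C_* .
\end{equation}

Let $\Psi_n(x,y)=\arctan(x+\chi_n(y))$. Its first and second derivatives are bounded uniformly in $n$. Put
\[
\delta_{i,k}=\big(|X_k|^r-|X_k^{(i)}|^r,\ X_k-X_k^{(i)}\big)^T,\qquad
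\Delta_{i,n}=\sum_{k=i}^n\delta_{i,k},\qquad\bar\Delta_i=\sum_{k\ge i}|\delta_{i,k}| .
\]
By Lemma \ref{lem:U}(ii), $\|\delta_{i,k}\|_{3/2}\le C\theta^{k-i}$. In particular $\E[|D_0|\bar\Delta_0]<\infty$. For $1\le i\le n$, resampling $\epsilon_i$ subtracts $\Delta_{i,n}/\sqrt n$ from $(U_n,V_n)^T$. So \eqref{eq:orth} and Taylor's formula at $(U_n,V_n)$ give
\[
\E\Big[\frac1{\sqrt n}\sum_{i\le n}D_i\,\Psi_n(U_n,V_n)\Big]
=\E\Big[\nabla\Psi_n(U_n,V_n)^T\,\frac1n\sum_{i\le n}D_i\Delta_{i,n}\Big]+e_n,
\]
where $|e_n|\le C\,\E[|D_0|\bar\Delta_0\min(1,\bar\Delta_0/\sqrt n)]\to0$. We have $\E|D_i(\Delta_{i,\infty}-\Delta_{i,n})|\le C\theta^{n-i}$. The ergodic theorem for the iid pairs $(\epsilon_i,\epsilon_i')$ then gives $n^{-1}\sum_{i\le n}D_i\Delta_{i,n}\to(\kappa_1,\kappa_2)^T$ in $L_1$. By the Cauchy--Schwarz inequality, the left-hand side of the last display is at most $\pi\varsigma_K/2$. Therefore
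\[
\limsup_{n\to\infty}\E\Big[\frac{\kappa_1+\chi_n'(V_n)\kappa_2}{1+W_n^2}\Big]\le\frac\pi2\,\varsigma_K .
\]
Since $(W_n)$ is tight, $c_0=\liminf_n\E(1+W_n^2)^{-1}$ is positive, and it does not depend on $K$. With \eqref{eq:kappa} we obtain
\[
c_0\big((1-L)\varsigma_K^2-3C_*\big)\le\pi\varsigma_K/2 .
\]
Hence $\sup_K\varsigma_K<\infty$. By \eqref{eq:lower}, $\E(|X_0|^r\wedge K)^2\le\varsigma_K^2+C_*$. Letting $K\to\infty$ proves $(M)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:basic}, $(B)$ holds whenever $(M)$ does. Steps 1 and 2 linearise the two estimators uniformly in the sample size. Step 3 proves the FCLT, and Step 4 the converse.

\medskip\noindent{\sf Step 1: Uniform Bahadur representation.}\\
Assume $(M)$ and $(C_1)$, so that $F(q_X)=\tau$. We show that
\begin{equation}\label{eq:bahadur}
\max_{k\le n}\big|k(q_k-q_X)+G_k(q_X)/f\big|=o_P(\sqrt n).
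\end{equation}
We use that $q_k\le x$ if and only if $F_k(x)\ge\tau$. Fix $\eta,\gamma\in(0,1)$, and put $\zeta_k=-\sqrt n\,G_k(q_X)/(kf)$.

Consider first $\eta n\le k\le n$. By \eqref{eq:max}, $\max_k|\zeta_k|=O_P(1)$ over this range. For each fixed $x$, \eqref{eq:local} and $(C_1)$ give, uniformly in $k$,
\[
k\big(F_k(q_X+x/\sqrt n)-\tau\big)=\frac{kf}{\sqrt n}(x-\zeta_k)+o_P(\sqrt n).
\]
Fix $N$, and apply this to the finitely many $x\in\gamma\Z$ with $|x|\le N+2$. With probability tending to $1$, the left-hand side has the sign of $x-\zeta_k$ whenever $|x-\zeta_k|\ge\gamma$. If also $\max_k|\zeta_k|\le N$, it follows that $|\sqrt n(q_k-q_X)-\zeta_k|\le2\gamma$ for all $k$ in the range. Since $N$ and $\gamma$ are arbitrary, \eqref{eq:bahadur} holds over $\eta n\le k\le n$.

Now consider $k\le\eta n$. By \eqref{eq:max}, $\PP(\max_{k\le\eta n}|G_k(q_X)|>\gamma\sqrt n)\le C\eta/\gamma^2$. By $(C_1)$ and monotonicity, $|F(q_X\pm x)-\tau|\ge c\min(x,1)$ for all $x>0$. Put $z_j=\gamma\sqrt n\,2^{-j}$. If $k|q_k-q_X|>\gamma\sqrt n$ for some $k\in(2^{j-1},2^j]$, then for one of the two signs
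\[
\max_{k\le2^j}|G_k(q_X\pm z_j)|\ge c\,2^{j-1}\min(z_j,1).
\]
By \eqref{eq:max}, this has probability at most $C(2^{-j}+2^j/(\gamma^2n))$. We sum over $j>j_0$ with $2^{j-1}<\eta n$. The finitely many $k\le2^{j_0}$ are negligible as $n\to\infty$. Letting $j_0\to\infty$, we get
\[
\limsup_{n\to\infty}\PP\Big(\max_{k\le\eta n}k|q_k-q_X|>\gamma\sqrt n\Big)\le C\eta/\gamma^2 .
\]
Letting $\eta\to0$ proves \eqref{eq:bahadur}.

\medskip\noindent{\sf Step 2: Uniform representation of the sample moment.}\\
Assume $(M)$. Put $S_k=k\bar X_k$, and let $\pi_0=\PP(X_0=0)$ if $r=1$ and $\pi_0=0$ otherwise. The convex functions
\[
M_k(x)=\frac1k\sum_{i\le k}|X_i-x|^r\1_{\{X_i\ne0\}}
\]
converge a.s., at all rational $x$, to their common mean. This mean is differentiable at $0$, with derivative $-a_r$. If $0<|\bar X_k|\le x$, the slope of $M_k$ between $0$ and $\bar X_k$ lies between its slopes over $[-x,0]$ and $[0,x]$. Since $\bar X_k\to0$ a.s., it follows that $M_k(\bar X_k)-M_k(0)=-a_r\bar X_k+o(|\bar X_k|)$ a.s. The observations equal to zero contribute $(\pi_0+o(1))|\bar X_k|$ to $\hat m_k$. As $(S_k)$ is an $L_2$-martingale, $\max_{k\le n}|S_k|=O_P(\sqrt n)$. Hence
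\begin{equation}\label{eq:momrep}
\max_{k\le n}\Big|k\hat m_k-\sum_{i\le k}(|X_i|^r-a_rX_i)-\pi_0|S_k|\Big|=o_P(\sqrt n).
\end{equation}

\medskip\noindent{\sf Step 3: The FCLT.}\\
Assume $(M)$, and let $m=\E|X_0|^r$. Consider
\[
\xi_t=\big(\1_{\{X_t\le q_X\}}-F(q_X),\ |X_t|^r-m,\ X_t\big)^T .
\]
Lemma \ref{lem:U}(i), Proposition \ref{prop:L2} and the martingale difference property of $X$ give $\|\E[\xi_k\mid\F_0]\|_2\le C\theta^k$. So the covariances of $(\xi_t)$ decay geometrically, and Lemma \ref{lem:gordin} gives a trivariate FCLT. With \eqref{eq:momrep}, it yields
\begin{equation}\label{eq:atom}
\sqrt n(\hat m_n-m)\overset d\to N_1+\pi_0|N_2|,
\end{equation}
where $(N_1,N_2)$ is centred normal and $\Var N_2=\E X_0^2>0$. Together with Proposition \ref{prop:converse}, this proves the last assertion of the theorem.

Under (a) we have $\pi_0=0$. By \eqref{eq:bahadur} and \eqref{eq:momrep},
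\[
\max_{k\le n}\Big|kT_k(m)-\sum_{i\le k}\big(w(X_i)-\E w(X_0)\big)\Big|=o_P(\sqrt n).
\]
Hence $n^{-1/2}\lfloor nt\rfloor T_{\lfloor nt\rfloor}(m)$ converges to $\mathbf W_\Gamma$, with $\Gamma$ as in \eqref{eq:Gamma}. Replacing the factor $\lfloor nt\rfloor$ by $nt$ costs at most $n^{-1/2}\sup_k|T_k(m)|$. This tends to $0$, because $T_k(m)\to0$ a.s. Finally, $\Gamma_{11}=\varsigma^2/f^2>0$ by Lemma \ref{lem:emp}. So (a) implies (b). Taking $t=1$ shows that (b) implies (c).

\medskip\noindent{\sf Step 4: The converse.}\\
Assume (c). Proposition \ref{prop:converse} gives $(M)$. Then \eqref{eq:atom} shows that $m=\E|X_0|^r$. The limit in \eqref{eq:atom} must have mean zero, so $\pi_0=0$, which is $(C_0)$.

Since $\Gamma_{11}>0$, both probabilities
\[
\PP(q_n\le q_X)=\PP(F_n(q_X)\ge\tau)\qquad\text{and}\qquad\PP(q_n<q_X)=\PP(F_n(q_X-)\ge\tau)
\]
tend to $1/2$. By the ergodic theorem, $F(q_X-)=F(q_X)=\tau$, so Lemma \ref{lem:emp} applies. For fixed $x$,
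\[
\PP\big(\sqrt n(q_n-q_X)\le x\big)=\PP\Big(-n^{-1/2}G_n(q_X+x/\sqrt n)\le\sqrt n\big(F(q_X+x/\sqrt n)-\tau\big)\Big).
\]
The left-hand side tends to $\Phi(x/\sqrt{\Gamma_{11}})$. The random variable on the right converges in law to $\mathcal N(0,\varsigma^2)$, with $\varsigma>0$. Therefore
\[
\sqrt n\big(F(q_X+x/\sqrt n)-\tau\big)\to x\varsigma/\sqrt{\Gamma_{11}} .
\]
Take $x=\pm1$. Since $F$ is monotone and $\sqrt{(n+1)/n}\to1$, $F$ is differentiable at $q_X$ with derivative $\varsigma/\sqrt{\Gamma_{11}}\in(0,\infty)$. This is $(C_1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
We build a process with rare shocks, after each of which the volatility stays on a long plateau.

\medskip\noindent{\sf Step 1: Construction.}\\
Fix $y_*>0$ with $H(y_*)>0$, and put $h(y)=H(y_*+y)^r$. For every integer $L\ge1$ there are infinitely many $N$ with $h(2^N)\le2h(2^{N-L})$. Otherwise, with $L'=\lceil r\rceil L$, we would have $H(y_*+2^{N+L'})\ge2H(y_*+2^N)$ for all large $N$. By monotonicity, this would give \eqref{eq:incr} with $\lambda=2^{L'+2}$, and hence $(\Delta_2)$.

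For each $j\ge1$, choose $N_j\ge8^j$ with $h(2^{N_j})\le2h(2^{N_j-8^j})$. Put
\[
N_j'=N_j-j-1,\qquad K_j=\sum_{i=0}^{N_j'}h(2^i),\qquad Q_j=\sum_{i=0}^{N_j}h(2^i)^2 .
\]
Since $h\to\infty$, we can take $N_j$ so large that $Q_j\ge N_j$ and $K_j\ge jN_j$. Write $h_j=h(2^{N_j})$. Then $K_j\ge(8^j-j)h_j/2$, and $Q_j\le h_jK_j+(j+1)h_j^2\le2h_jK_j$. Hence
\begin{equation}\label{eq:plateau}
K_j^2\ge8^{j-1}Q_j .
\end{equation}
Let $\epsilon_0$ be standard normal, and choose disjoint Borel sets $\mathcal E_j$ with $\PP(\epsilon_0\in\mathcal E_j)=p_j:=2^{-j}/Q_j$. Define
\[
Y_t=g(\epsilon_{t-1})+\tfrac12Y_{t-1},\qquad g=\tfrac12y_*+\sum_{j\ge1}2^{N_j'}\1_{\mathcal E_j}.
\]
Condition $(A)$ holds. The series \eqref{eq:series} converges, because $\E\log^+g(\epsilon_0)\le C+\sum_jp_jN_j<\infty$. Since $\sigma_0\ge H(y_*)>0$, the function $F(x)=\E\Phi(x/\sigma_0)$ is infinitely differentiable with $F'>0$.

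\medskip\noindent{\sf Step 2: Condition $(M)$.}\\
We have $Y_0-y_*=\sum_jY^{[j]}$, where $Y^{[j]}=\sum_{k\ge0}2^{N_j'-k}\1_{\mathcal E_j}(\epsilon_{-1-k})$. Suppose that $Y_0-y_*>1$. Since $\sum_j2^{-j}=1$, there is a $j$ with $Y_0-y_*\le2^jY^{[j]}$. If $k$ is the least index with $\epsilon_{-1-k}\in\mathcal E_j$, then $1<Y_0-y_*\le2^{N_j-k}$. So in all cases
\[
\sigma_0^{2r}\le h(1)^2+\sum_{j\ge1}\sum_{k=0}^{N_j}h(2^{N_j-k})^2\,\1_{\mathcal E_j}(\epsilon_{-1-k}).
\]
The right-hand side has mean $h(1)^2+\sum_jp_jQ_j<\infty$.

\medskip\noindent{\sf Step 3: Failure of tightness.}\\
Suppose that $\sqrt n(\hat m_n-m)$ is tight. By \eqref{eq:crude}, $\sum_{k\le n}|X_k|^r-nm=O_P(\sqrt n)$. Take $n=\lceil4^jQ_j\rceil$, and let $j\to\infty$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $\epsilon$. Obtain $\tilde\epsilon$ by resampling $\epsilon_I$, and put $\QQ=\PP(\,\cdot\mid\epsilon_I\in\mathcal E_j)$.

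The pair $(I,\tilde\epsilon)$ has the same law under $\QQ$ as under $\PP$. On $\sigma(\epsilon)$, the density of $\QQ$ is a binomial variable divided by its mean $np_j\ge2^j$, so it tends to $1$ in $L_1$. Therefore
\begin{equation}\label{eq:diff}
\sum_{k\le n}\big(|X_k|^r-|\tilde X_k|^r\big)=O(\sqrt n)\quad\text{in }\QQ\text{-probability}.
\end{equation}
With $\QQ$-probability tending to $1$, we have $I+N_j\le n$ and $g(\tilde\epsilon_I)\le g(\epsilon_I)$. Then $|X_k|\ge|\tilde X_k|$ for all $k\ne I$, and $Y_{I+1+i}\ge y_*+2^{N_j'-i}$ for $i\ge0$. So the sum in \eqref{eq:diff} is at least
\[
\sum_{i=0}^{N_j'}h(2^{N_j'-i})\,|\tilde\epsilon_{I+1+i}|^r-\sum_{k=I}^{I+N_j}|\tilde X_k|^r .
\]
The first sum has mean $K_j\E|\epsilon_0|^r$ and variance at most $CQ_j=o(K_j^2)$. The second is non-negative with mean $O(N_j)=o(K_j)$. By \eqref{eq:plateau}, $K_j/\sqrt n\to\infty$. This contradicts \eqref{eq:diff}.
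\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:poly}]
We have $\E|X_0|^{2r}=\E|\epsilon_0|^{2r}\,\E Y_0^{r/\delta}$. The first claim thus follows from Theorem \ref{thm:main} and Lemma \ref{lem:basic}(ii). If $\nu$ is an integer, then by non-negativity $\|\Pi_k\|^\nu$ is comparable to the sum of the entries of $\Pi_k^{\otimes\nu}$. The mean of this matrix is $(\E A_0^{\otimes\nu})^k$, which gives the second claim.
\end{proof}

\end{document}
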